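# Self-Consistent Covariance Weighting in Linear Moment Models: A Sharp Threshold between Global Convergence and PPAD-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-calibrated quasi-Bayesian updating and iterated GMM both seek a parameter value that reproduces itself when the moment covariance is evaluated there. For linear moments, we find a sharp threshold for the uniqueness and computability of this value. Let $\kappa$ measure the departure of the estimated covariance from homoskedasticity, and let $\rho^2$ be the ratio of an overidentification statistic to a first-stage rank statistic. Under a flat prior, the update is globally Lipschitz with constant $L=(\kappa-1)\rho$ in every sample with $\kappa<\infty$. If $L\le1$, the iteration converges to a unique fixed point from any start. A Gaussian prior adds an explicit term to the constant. For every $L_0>1$, uniqueness and convergence can fail among instrumental-variables data sets with $L\le L_0$ and one overidentifying restriction. Finding an approximate fixed point in that class is PPAD-complete when the number of parameters is part of the input. Hardness also holds for random samples from certain correctly specified models with many irrelevant instruments. Finally, with centered covariances and a flat prior, the updates of linear moment models with $\kappa<\infty$ are exactly the rational maps with no real poles, including at infinity.

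## 1 Introduction

The efficient weight for a set of moment conditions is their inverse covariance, which depends on the unknown parameter. A natural response is to alternate between estimating the parameter and re-estimating the weight until the two agree. In the generalized method of moments (GMM), this gives the iterated estimator of Hansen, Heaton and Yaron (1996). Tanaka (2026) applies the principle to the quasi-posteriors of Chernozhukov and Hong (2003), under the name curvature-calibrated quasi-Bayesian (CCQB) updating. One update already suffices for first-order inference. A main attraction of iterating is that the answer should no longer depend on an arbitrary pilot weight.

That attraction presupposes that the fixed point is unique and can be reached. The closest existing guarantees are large-sample sufficient conditions. Tanaka (2026) proves contraction near the true parameter, with probability tending to one, under correct specification and strong identification. Hansen and Lee (2021) prove contraction for iterated GMM when misspecification is sufficiently mild; see also Dominitz and Sherman (2005). These results leave open how far convergence extends in a given sample. They also leave open whether a better algorithm, such as a damped or Newton iteration, would always succeed where plain iteration fails.

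This paper answers both questions for linear moments. We introduce an index $L=(\kappa-1)\rho$ that combines heteroskedasticity, lack of fit and identification strength. Under a flat prior, $L\le1$ implies convergence to a unique fixed point from every start. The statement is deterministic. It needs neither correct specification nor any restriction on how the number of moments grows.

The threshold is exact, and the difficulty beyond it is not specific to one algorithm. For any fixed $L_0>1$, finding an approximately self-consistent estimate for instrumental-variables (IV) data with $L\le L_0$ is PPAD-complete. It is therefore as hard as finding a general approximate Brouwer fixed point or Nash equilibrium (Papadimitriou, 1994; Daskalakis, Goldberg and Papadimitriou, 2009). No polynomial-time algorithm is known or expected for these problems. One overidentifying restriction suffices, and even passing the CCQB stopping rule at a fixed tolerance is PPAD-hard.

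Two further results describe the extent of the problem. We characterize all calibration maps of linear moment models with $\kappa<\infty$, a centered covariance and a flat prior, and find that they approximate any continuous map on a compact set. We also show that hardness can arise from sampling noise alone, in correctly specified models whose true parameter is easy to estimate.

Several other lines of work are relevant. Andrews, Chen and Tecchio (2025) relate the overidentification statistic to the range of estimates attainable by varying the weight. Moreira, Newey and Sharifvaghefi (2026) exploit the rational structure of the continuously updated criterion, which defines a different estimator. The closest complexity result that we know is that of Anagnostides et al. (2026), who show that performative prediction becomes PPAD-hard just beyond its contraction regime. We share with them the device of damping a hard map until it is almost nonexpansive. Here the map cannot be chosen freely: it must be generated by a regression data set that nearly attains our Lipschitz bound. Our reductions start from the Pure-Circuit problem of Deligkas et al. (2022).

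Section 2 defines the index and states the convergence theorem. Section 3 establishes sharpness and characterizes the calibration maps. Section 4 treats correctly specified models, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Method

### 2.1 Linear moment quasi-posteriors and the self-consistency problem

Let $\theta\in\mathbb R^J$ and $b=b(\theta)=(1,\theta^\top)^\top$, with coordinates indexed by $0,\dots,J$. Sampling unit $i$ supplies the moment vector $m_i(\theta)=M_ib(\theta)\in\mathbb R^K$. Write
$$\bar m(\theta)=\frac1N\sum_{i=1}^Nm_i(\theta)=g+G\theta,$$
and assume that $G$ has full column rank. In an IV regression, $m_i(\theta)=z_i(y_i-x_i^\top\theta)$, so $M_i=z_iw_i^\top$ with $w_i=(y_i,-x_i^\top)^\top$. With clustered data, $M_i$ is the sum of such terms over cluster $i$.

Let $\widehat C(\theta)$ be the sample covariance of the $m_i(\theta)$, with divisor $N$. It may be centered or uncentered unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_B^2=v^\top Bv$.

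The prior is Gaussian with mean $\theta_\pi$ and precision $\Lambda\succeq0$, where $\Lambda=0$ denotes the flat prior. With the weight fixed at $\widehat C(\vartheta)^{-1}$, the quasi-posterior is Gaussian with mean
$$\mathcal T(\vartheta)=\arg\min_\theta\left\{N\bar m(\theta)^\top\widehat C(\vartheta)^{-1}\bar m(\theta)+\|\theta-\theta_\pi\|_\Lambda^2\right\}.\tag{1}$$
This is the calibration map. CCQB iterates $\vartheta^{(s+1)}=\mathcal T(\vartheta^{(s)})$, which is iterated GMM when $\Lambda=0$. Its stopping rule accepts $\vartheta$ when
$$\frac NJ\{\mathcal T(\vartheta)-\vartheta\}^\top G^\top\widehat C(\vartheta^{(0)})^{-1}G\{\mathcal T(\vartheta)-\vartheta\}\le\tau^2.\tag{2}$$
In (2), we take $\vartheta^{(0)}$ to be the mean of the identity-weight pilot quasi-posterior.

### 2.2 A convergence index

We compare $\widehat C(\theta)$ with a homoskedastic reference $q(\theta)Q$. Here $q(\theta)=1+\|\theta-\theta_c\|_B^2$, and $B$ and $Q$ are positive definite. Scale $Q$ so that $\kappa$ is as small as possible in
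$$q(\theta)Q\preceq\widehat C(\theta)\preceq\kappa\,q(\theta)Q\qquad\text{for all }\theta\in\mathbb R^J.\tag{3}$$
If no positive scaling satisfies the left inequality, set $\kappa=\infty$. Define
$$S=N\min_\theta\|\bar m(\theta)\|^2_{Q^{-1}},\qquad A=N\min_{v\ne0}\frac{\|Gv\|^2_{Q^{-1}}}{\|v\|_B^2},\qquad\rho=\sqrt{S/A},\qquad L=(\kappa-1)\rho.$$
Let $\hat\theta$ attain the minimum in $S$. The ratio $\rho$ does not depend on the scale of $Q$.

For IV data, stack the observations in $y$, $X$ and $Z$. The *standard reference* takes $Q\propto Z^\top Z$ and $q(\theta)\propto\|y-X\theta\|^2$. Then $\hat\theta$ is two-stage least squares and, with $P_Z$ the projection onto the instruments,
$$\rho^2=\frac{N\|P_Z(y-X\hat\theta)\|^2\big/\min_\theta\|y-X\theta\|^2}{N\lambda_{\min}\{(X^\top X)^{-1}X^\top P_ZX\}}.$$
For unclustered data, the numerator is Sargan's statistic computed with the least-squares residual variance. The denominator is Anderson's canonical-correlation statistic.

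The constant $\kappa$ measures heteroskedasticity. If the conditional second-moment matrix of $w$ given $z$ lies between $c_-$ and $c_+$ times its mean, the population version of $\kappa$ for unclustered data is at most $c_+/c_-$. A sample bound is also easy to compute. If $q(\theta)=b^\top\Sigma b$ and $\widehat\Omega$ is the sample covariance of $\operatorname{vec}(M_i)$, then $\kappa$ is at most the ratio of the extreme eigenvalues of $(\Sigma\otimes Q)^{-1}\widehat\Omega$.

### 2.3 Finite-sample properties

Let $D=\|\hat\theta-\theta_\pi\|_\Lambda$ measure the conflict between prior and data, and let $\omega=\lambda_{\max}(B^{-1}\Lambda)$.

**Theorem 2.1.** *For any data set and any reference with $\kappa<\infty$, and for all $\vartheta,\vartheta'\in\mathbb R^J$,*
$$\|\mathcal T(\vartheta)-\mathcal T(\vartheta')\|_B\le L_\pi\|\vartheta-\vartheta'\|_B,\qquad L_\pi=L+\frac{2\kappa(D+\rho\sqrt\omega)}{\sqrt A}.$$
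*If $L_\pi<1$, then $\mathcal T$ has a unique fixed point, and the iteration converges to it geometrically from every start. Under the flat prior, $L_\pi=L$, and uniqueness and global convergence also hold when $L=1$.*

The proof uses only (3) and the fact that the entries of $\widehat C(\theta)$ have degree at most two. It therefore also covers Newey–West estimators whose bandwidth does not depend on $\theta$.

For iterated GMM, the condition reads $(\kappa-1)^2S\le A$. For example, if $\kappa=4$ and the Sargan statistic is $4$, an Anderson statistic of $36$ guarantees that every pilot weight leads to the same limit.

Consider also a fixed, correctly specified and identified linear model with a nonsingular limit of $\widehat\Omega$. Then $\kappa$, $S$, $D$ and $\omega$ are $O_p(1)$, while $A$ is of order $N$. Hence $L_\pi=O_p(N^{-1/2})$, so in such models the local contraction rate of Tanaka (2026) holds on the whole parameter space.

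## 3 Beyond the threshold

### 3.1 Sharpness and computational complexity

Call $\vartheta$ an *$\varepsilon$-fixed point* if $\|\mathcal T(\vartheta)-\vartheta\|_B\le\varepsilon$. The computational problem is to find one, given rational data and a rational $\varepsilon>0$. The dimensions $J$, $K$ and $N$ are part of the input, and membership of the data in the stated class is a promise.

**Theorem 3.1.** *Use the standard reference, and let $\mathcal C$ be either of the following classes:*

- *unclustered IV data sets with $\kappa<\infty$ and $L\le L_0$, for a fixed $L_0>0$;*
- *IV data sets with clusters of at most two observations, $\kappa\le\kappa_0$ and $\rho\le\rho_0$, for fixed $\kappa_0>1$ and $\rho_0>0$. In this case put $L_0=(\kappa_0-1)\rho_0$.*

*In (a) and (b), the prior is flat.*

*(a) Every member of $\mathcal C$ has a unique, globally attracting fixed point if and only if $L_0\le1$. If $L_0>1$, some member with $J=1$ and $K=2$ has three fixed points. Another has a unique fixed point to which no other start converges.*

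*(b) If $L_0<1$, an $\varepsilon$-fixed point can be found in time polynomial in the size of the data and $\log(1/\varepsilon)$. If $L_0>1$, the problem is PPAD-complete, even when $K=J+1$ and $1/\varepsilon$ is polynomial in $J$.*

*(c) Let $L_0>1$, fix $\tau,\sigma>0$, and use the prior $\mathcal N(0,\sigma^2I)$. Then finding a point that satisfies the stopping rule (2) is PPAD-hard on $\mathcal C$.*

For clustered data, every point of the curve $(\kappa_0-1)\rho_0=1$ lies on the boundary. Arbitrarily slight heteroskedasticity permits hardness if the lack of fit is large enough. Arbitrarily slight lack of fit permits it if the heteroskedasticity is large enough.

The theorem concerns classes of data sets. A particular sample with $L>1$ may well converge, but no guarantee for such samples can rest on $L$ alone.

### 3.2 The set of calibration maps

One might hope that linearity forces some other useful structure on $\mathcal T$, such as monotonicity. The next result identifies all the structure there is.

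**Theorem 3.2.** *Let the prior be flat and $\widehat C$ centered. A map $\mathcal T:\mathbb R^J\to\mathbb R^J$ is the calibration map of some data $M_1,\dots,M_N$ with $\kappa<\infty$, for some $K$ and $N$, if and only if*
$$\mathcal T_j(\vartheta)=\frac{p_j\{b(\vartheta)\}}{p_0\{b(\vartheta)\}},\qquad j=1,\dots,J,$$
*where $p_0,\dots,p_J$ are homogeneous polynomials of a common even degree and $p_0(b)>0$ for every real $b\ne0$.*

These ratios form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, every continuous map from a compact subset of $\mathbb R^J$ to $\mathbb R^J$ is a uniform limit of calibration maps. This holds even for a scalar parameter.

## 4 Correctly specified models

The data sets behind Theorem 3.1 are deterministic constructions. We next show that hardness can also be typical of samples from a valid model.

**Theorem 4.1.** *From any instance of the PPAD-complete Pure-Circuit problem, one can construct in polynomial time a polynomially bounded sample size $N$ and an efficiently samplable distribution of $(y,x,z)$ with the following properties. The instruments are group indicators, and $\mathbb E(y-x^\top\theta\mid z)=0$ holds at exactly one value $\theta_0$. With probability at least $0.99$ over $N$ independent draws:*

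*(a) the flat-prior calibration map has a fixed point, and every $\vartheta$ with $\|\mathcal T(\vartheta)-\vartheta\|_\infty\le10^{-6}$ gives a solution of the instance by rounding;*

*(b) the IV estimator that uses only the first $J$ instruments is within $10^{-6}$ of $\theta_0$.*

Consequently, a polynomial-time method that attains self-consistency with probability $2/3$ on such samples would give a randomized polynomial-time algorithm for all of PPAD.

The construction uses many irrelevant instruments. They pull each coefficient away from its true value, as in the familiar many-moment bias of GMM (Newey and Windmeijer, 2009). Heteroskedasticity makes the size of each bias depend on the current values of other coefficients, so the biases act as logical gates. These models are not claimed to lie near the threshold. Their dimensions grow with $N$, so there is no conflict with fixed-model asymptotics.

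## 5 Conclusion

For linear moments and a flat prior, $(\kappa-1)\rho\le1$ guarantees that self-consistent weighting has a unique answer, reached from any pilot. If that bound is relaxed by any fixed amount, uniqueness and convergence can fail, and computing an approximate answer becomes PPAD-complete. The index thus gives a finite-sample certificate that can be reported with an iterated estimate.

Three questions remain open. We have not shown that the prior term in Theorem 2.1 is sharp. For unclustered data, we have located the threshold in $L$ but not the full boundary in $(\kappa,\rho)$. Finally, correct specification may permit a weaker condition that suffices with high probability, although Theorem 4.1 shows that some condition is needed for efficient computation unless PPAD is tractable.

# Appendix

## A Auxiliary results and proofs

We first bound the variation of the weight and prove Theorem 2.1. We then construct data sets with a prescribed covariance and a hard system of equations, and combine them to prove Theorem 3.1. The last two subsections prove Theorems 3.2 and 4.1.

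### A.1 Sensitivity of the weight and proof of Theorem 2.1

Replace $\theta$ by $B^{1/2}(\theta-\theta_c)$, $\bar m$ by $m=\sqrt NQ^{-1/2}\bar m$, and $\widehat C$ by $Q^{-1/2}\widehat CQ^{-1/2}$. In these coordinates,
$$B=I,\qquad q=\|b\|^2,\qquad S=\min_\theta\|m(\theta)\|^2,\qquad G^\top G\succeq AI,\qquad\|\Lambda\|=\omega.$$
Put $R(\vartheta)=\widehat C(\vartheta)/q(\vartheta)$, so that $I\preceq R\preceq\kappa I$. A dot denotes the derivative in $\vartheta$ along a unit vector.

**Lemma A.1.** *For every $\vartheta$, $\|R^{-1/2}\dot RR^{-1/2}\|\le(\kappa-1)/\sqrt{\kappa q}$.*

*Proof.* Fix a unit vector $\lambda\in\mathbb R^K$ and write $\lambda^\top\widehat C(\vartheta)\lambda=b^\top Fb$ with $F$ symmetric. The multiples of the vectors $b(\vartheta)$ are dense in $\mathbb R^{J+1}$, so (3) gives $I\preceq F\preceq\kappa I$. From $(F-I)(\kappa I-F)\succeq0$ we obtain Kantorovich's inequality,
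$$2\sqrt\kappa\,\|Fb\|\|b\|\le\|Fb\|^2+\kappa\|b\|^2\le(\kappa+1)b^\top Fb.$$
Therefore
$$\left\|\nabla_b\log\frac{b^\top Fb}{\|b\|^2}\right\|^2=4\left\{\frac{\|Fb\|^2}{(b^\top Fb)^2}-\frac1{\|b\|^2}\right\}\le\frac{(\kappa-1)^2}{\kappa\|b\|^2}.$$
Hence $|\lambda^\top\dot R\lambda|\le(\kappa-1)(\kappa q)^{-1/2}\lambda^\top R\lambda$ for every $\lambda$, which is the claim. ∎

*Proof of Theorem 2.1.* The point $\mathcal T=\mathcal T(\vartheta)$ minimizes $\|R^{-1/2}m(\theta)\|^2+q\|\theta-\theta_\pi\|_\Lambda^2$. Comparison with $\hat\theta$ gives
$$\max\left\{\|R^{-1/2}m(\mathcal T)\|,\ \sqrt q\,\|\mathcal T-\theta_\pi\|_\Lambda\right\}\le\sqrt S+\sqrt q\,D.\tag{4}$$
Let $H=G^\top R^{-1}G+q\Lambda$, so that $H\succeq(A/\kappa)I$. Differentiating the first-order condition yields
$$\dot{\mathcal T}=H^{-1}G^\top R^{-1}\dot RR^{-1}m(\mathcal T)-\dot q\,H^{-1}\Lambda(\mathcal T-\theta_\pi).\tag{5}$$
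Since $G^\top R^{-1}G\preceq H$, we have $\|H^{-1}G^\top R^{-1/2}\|^2\le\|H^{-1}\|\le\kappa/A$. By Lemma A.1 and (4), the first term of (5) has norm at most
$$\frac L{\sqrt q}+\frac{(\kappa-1)D}{\sqrt A}.\tag{6}$$

For the second term, note that $|\dot q|\le2\sqrt q$. The quantity $\beta=\|H^{-1}(q\Lambda)^{1/2}\|$ is at most $\sqrt{\kappa/A}$, because $q\Lambda\preceq H$. It is also at most $(\kappa/A)\sqrt{q\omega}$. By (4), the second term therefore has norm at most
$$\frac{2\beta}{\sqrt q}\left(\sqrt S+\sqrt q\,D\right)\le\frac{2\kappa\sqrt{\omega S}}A+\frac{2\sqrt\kappa\,D}{\sqrt A}.$$
Because $q\ge1$ and $\kappa-1+2\sqrt\kappa\le2\kappa$, we obtain $\|\dot{\mathcal T}\|\le L_\pi$. This proves the Lipschitz bound, and Banach's theorem covers $L_\pi<1$.

Now let the prior be flat. By orthogonality and (4),
$$S+\|G(\mathcal T-\hat\theta)\|^2=\|m(\mathcal T)\|^2\le\kappa S,$$
so
$$\|\mathcal T(\vartheta)-\hat\theta\|_B^2\le(\kappa-1)\rho^2=L\rho\qquad\text{for all }\vartheta.\tag{7}$$
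If $L=1$, then (6) gives $\|\dot{\mathcal T}\|<1$ except possibly at one point. Thus $\mathcal T$ strictly decreases every nonzero distance, and by (7) it takes values in a compact ball. A strictly distance-decreasing self-map of a compact metric space has a unique fixed point, which attracts every orbit (Edelstein, 1962). ∎

### A.2 Data sets with a prescribed covariance

Suppose that $\bar m(\theta)$ is a constant multiple of $(r^\top,\theta^\top)^\top$ for a fixed vector $r$. Partition $\widehat C$ conformably into blocks indexed by $0$ and $1$. Block inversion shows that the flat-prior map is
$$\mathcal T(\vartheta)=\widehat C_{10}(\vartheta)\widehat C_{00}(\vartheta)^{-1}r.\tag{8}$$
For a polynomial or a vector of polynomials, let $|\cdot|_1$ denote the sum of the absolute values of all coefficients.

**Lemma A.2.** *Let $K=J+1$, and let $k>1$ and $r\ne0$ be rational scalars. Let $f(b)$ be a vector of $J$ quadratic forms with rational coefficients and $|f|_1\le1/8$. Put $\gamma=1/\{3(|r|+J)\}$. One can construct in polynomial time a rational IV data set, with clusters of at most two observations, such that $\sum ww^\top$ and $\sum zz^\top$ are multiples of the identity and*
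$$N\bar m(\theta)=\gamma\begin{pmatrix}r\\\theta\end{pmatrix},\qquad N\widehat C(\theta)=k\|b\|^2I-(k-1)bb^\top+\begin{pmatrix}0&f(b)^\top\\f(b)&0\end{pmatrix}.\tag{9}$$
*If $k-1\le1/(4K^2)$, the data can be taken unclustered. With the standard reference and a flat prior,*
$$B=I,\qquad\rho=|r|,\qquad\kappa\le\frac{k+|f|_1}{1-|f|_1},\qquad\mathcal T(\vartheta)=r\,\frac{f\{b(\vartheta)\}-(k-1)\vartheta}{1+k\|\vartheta\|^2}.\tag{10}$$

*Proof.* We build up the form $\sum_i(\lambda^\top M_ib)^2$. Let $e_0,\dots,e_J$ be the coordinate vectors. A single observation $(w,z)$ contributes $(w^\top b)^2(z^\top\lambda)^2$. The cluster $\{(e_i,e_j),(e_j,-e_i)\}$ contributes $(b_i\lambda_j-b_j\lambda_i)^2$.

Any positive rational multiple $a$ of such a contribution can be added without changing $\sum_iM_i$. To do so, write $a/2$ as a sum of rational squares $t^2$. For each $t$, include two copies of the unit, with instruments multiplied by $t$ and by $-t$. Polynomially many squares suffice, because $a_1/a_2=a_1a_2/a_2^2$ and each power of two in the binary expansion of $a_1a_2$ is a sum of at most two squares.

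Let $\Delta=\operatorname{diag}(r,1,\dots,1)$. Start with the $K$ observations $(e_j,\gamma\Delta_{jj}e_j)$, which give $\sum_iM_i=\gamma\Delta$. By Lagrange's identity, (9) holds once we add the form
$$\|b\|^2\|\lambda\|^2+(k-1)\sum_{i<j}(b_i\lambda_j-b_j\lambda_i)^2+\Phi(b,\lambda),\tag{11}$$
where
$$\Phi=2\lambda_0\sum_{j\ge1}\lambda_jf_j(b)-\gamma^2\sum_j\Delta_{jj}^2b_j^2\lambda_j^2+\frac{\gamma^2}N(\lambda^\top\Delta b)^2.$$
The last term of $\Phi$ is omitted if $\widehat C$ is uncentered. We have $|\Phi|_1\le1/4+2/9<1/2$.

The middle term of (11) is supplied by clusters. If $k-1\le1/(4K^2)$, its coefficient norm is at most $1/2$, and we absorb it into $\Phi$ instead. In either case $|\Phi|_1\le1$.

Apply to each monomial of $\Phi$ the following identity, which is also valid for repeated indices:
$$\pm8b_ib_j\lambda_l\lambda_p=(b_i+b_j)^2(\lambda_l\pm\lambda_p)^2+(b_i-b_j)^2(\lambda_l\mp\lambda_p)^2-2(b_i^2+b_j^2)(\lambda_l^2+\lambda_p^2).$$
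The negative terms involve only monomials $b_i^2\lambda_l^2$, with total coefficient $|\Phi|_1\le1$. Each such monomial has coefficient one in $\|b\|^2\|\lambda\|^2$. Hence $\|b\|^2\|\lambda\|^2+\Phi$ is a nonnegative rational combination of single-observation contributions.

Observations with $z=0$ or $w=0$ have $M_i=0$. We use them to complete $\sum ww^\top$ and $\sum zz^\top$ to multiples of the identity. This is possible because, for a large multiple, the required addition is diagonally dominant, and so is a nonnegative combination of the matrices $(e_i\pm e_j)(e_i\pm e_j)^\top$. The number of units used is polynomial in the input size and $\log N$. We may therefore fix a polynomially large $N$ in advance and pad with zero observations.

Finally, the standard reference has $q=\|b\|^2$ and $Q\propto I$, which gives $B=I$ and $\rho=|r|$. The matrix $kI-(k-1)bb^\top/\|b\|^2$ has eigenvalues $1$ and $k$, and $\|f(b)\|\le|f|_1\|b\|^2$. This bounds $\kappa$. The formula for $\mathcal T$ follows from (8). ∎

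### A.3 A hard system of equations

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022).

**Lemma A.3.** *From a Pure-Circuit instance, one can compute in polynomial time forms $c_j(v)=\sum_l(a_{jl}v_l)^2$, $j=1,\dots,n$, with integers $a_{jl}$ and $\sum_la_{jl}^2\le10^7$, such that every $v\in\mathbb R^n$ satisfying*
$$\left|v_j-\frac1{1+c_j(v)}\right|\le10^{-5},\qquad j=1,\dots,n,\tag{12}$$
*gives a solution by rounding.*

*Proof.* Use one variable for each node and two auxiliary variables for each PURIFY gate. By (12), every variable is at least $-10^{-5}$. Round a value to $0$ if it is at most $10^{-4}$, to $1$ if it is at least $1/2$, and to $\bot$ otherwise.

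For a NOR gate with inputs $t$ and $t'$, give the output the form $(300t)^2+(300t')^2$. If both inputs round to $0$, the form is below $0.002$ and the output rounds to $1$. If an input rounds to $1$, the form is at least $22500$ and the output rounds to $0$.

For a PURIFY gate with input $t$, give the auxiliary variables $p_1$ and $p_2$ the forms $(100t)^2$ and $(3000t)^2$. Give output $i$ the form $(300p_i)^2$. That output rounds to $0$ if $p_i\ge1/2$, and to $1$ if $p_i\le0.002$. From (12),
$$t\le0.009\Rightarrow p_1\ge\tfrac12,\qquad t\ge\tfrac12\Rightarrow p_1\le0.002,$$
$$t\le10^{-4}\Rightarrow p_2\ge\tfrac12,\qquad t\ge0.009\Rightarrow p_2\le0.002.$$
Thus an input in $\{0,1\}$ is copied to both outputs. For any input, either the first output is $0$ or the second is $1$. ∎

### A.4 Proof of Theorem 3.1

*Part (a).* Sufficiency is Theorem 2.1. If $L_0>1$, apply Lemma A.2 with $J=1$ and $f=0$. For the unclustered class, take $k=17/16$ and choose $r$ so that $\ell=(k-1)|r|$ lies in $(1,L_0]$. For the clustered class, take $k\le\kappa_0$ and $|r|\le\rho_0$ with $\ell>1$. By (10), the data belong to $\mathcal C$ and
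$$\mathcal T(\vartheta)=-\operatorname{sign}(r)\frac{\ell\vartheta}{1+k\vartheta^2}.$$
If $r<0$, the fixed points are $0$ and $\pm\sqrt{(\ell-1)/k}$. If $r>0$, the only fixed point is $0$. It is repelling and has no other preimage, so no other orbit converges.

*Part (b): upper bounds.* At rational points, $\mathcal T$ can be evaluated exactly in polynomial time. By Theorem 2.1 and (7), it is $L_0$-Lipschitz in $\|\cdot\|_B$, and its range lies in a box with a polynomial-size description. If $L_0<1$, iteration with rounding to polynomially many bits gives the stated running time. For any $L_0$, the task is an approximate Brouwer problem for a polynomial-time computable self-map of a box, with a Lipschitz constant of polynomial bit length. Such problems belong to PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

*Part (b): hardness.* Take the forms of Lemma A.3 and set $J=2n$. For $u=(v,d)\in\mathbb R^{2n}$, define the quadratic map
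$$E(u)=\Big((1-v_j-v_jd_j)_{j\le n},\ (c_j(v)-d_j)_{j\le n}\Big).$$
Then $|E|_1\le n(10^7+4)$. For the unclustered class, put $k=1+1/(4K^2)$. For the clustered class, fix a rational $k\in(1+1/\rho_0,\kappa_0)$.

Let $h=1/(h_0n)$, where $h_0$ is a large integer depending only on the class. Define
$$r=-\frac1{k-1},\qquad f\{b(\vartheta)\}=-(k-1)h^5E(\vartheta/h^2).$$
With $\delta=h|E|_1$, we have $|f|_1\le(k-1)\delta$, and $\delta$ can be made as small as desired by increasing $h_0$. Lemma A.2 gives data with
$$\rho=\frac1{k-1},\qquad\kappa\le\frac{k+(k-1)\delta}{1-(k-1)\delta},\qquad L\le\frac{1+2\delta}{1-(k-1)\delta}.$$
These data belong to $\mathcal C$ when $h_0$ is large. Their calibration map satisfies
$$\mathcal T(\vartheta)=\frac{\vartheta+h^5E(\vartheta/h^2)}{1+k\|\vartheta\|^2},\qquad\|\mathcal T(\vartheta)\|\le\tfrac12+\delta\le1.$$

Let $\vartheta$ be any $h^6$-fixed point. Then $\|\vartheta\|\le2$. Put $u=(v,d)=\vartheta/h^2$ and $\mu=kh\|u\|^2\ge0$. The identity
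$$(1+k\|\vartheta\|^2)\{\mathcal T(\vartheta)-\vartheta\}=h^5\{E(u)-\mu u\}$$
gives, with $\epsilon=(1+4k)h$,
$$|c_j(v)-(1+\mu)d_j|\le\epsilon,\qquad|1-(1+\mu+d_j)v_j|\le\epsilon.\tag{13}$$

These inequalities bound $u$ whatever the value of $\mu$. The first gives $d_j\ge-\epsilon$. For $\epsilon\le1/3$, the second then gives $0<v_j\le2$. The first in turn gives $d_j\le4\cdot10^7+1$.

Hence $\|u\|^2=O(n)$ and $\mu=O(k/h_0)$, with absolute constants. Returning to (13),
$$d_j=c_j(v)+O(k/h_0),\qquad v_j=\frac1{1+c_j(v)}+O(k/h_0).$$
For large $h_0$, the vector $v$ satisfies (12) and so solves the instance. The tolerance $h^6$ is inverse polynomial in $J$.

*Part (c).* Replace each unit of the preceding data by $P$ copies. This leaves $\bar m$, $\widehat C$, $\kappa$, $\rho$ and the flat-prior map $\mathcal T$ unchanged. By (9), the matrix $H(\vartheta)=NG^\top\widehat C(\vartheta)^{-1}G$ now satisfies
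$$H(\vartheta)\succeq\frac{P\gamma^2}{5(k+1)}I\qquad\text{for }\|\vartheta\|\le2.\tag{14}$$
The identity-weight pilot is $0$. The map under the Gaussian prior is $\mathcal T_\sigma=(H+\sigma^{-2}I)^{-1}H\mathcal T$, so $\|\mathcal T_\sigma\|\le1$ everywhere.

Since $1/\gamma$ and $1/h$ are polynomial in $n$, a polynomially large $P$ has two effects. First, (2) and (14) imply $\|\mathcal T_\sigma(\vartheta)-\vartheta\|\le h^6/2$, and hence $\|\vartheta\|\le2$. Second, at such a point,
$$\|\mathcal T_\sigma(\vartheta)-\mathcal T(\vartheta)\|\le\frac{5(k+1)}{\sigma^2P\gamma^2}\le\frac{h^6}2.$$
Every point accepted by (2) is therefore an $h^6$-fixed point of $\mathcal T$, and part (b) applies. ∎

### A.5 Proof of Theorem 3.2

*Necessity.* If $\kappa<\infty$, the homogeneous quadratic matrix $\widehat C(b)$ is positive definite for all $b\ne0$, and so is its adjugate. Apply Cramer's rule to
$$\mathcal T=-\{G^\top\operatorname{adj}(\widehat C)G\}^{-1}G^\top\operatorname{adj}(\widehat C)g.$$
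This gives the stated form, with $p_0=\det\{G^\top\operatorname{adj}(\widehat C)G\}$ and common degree $2J(K-1)$.

*Sufficiency.* We adapt the standard realization of rational functions by linear pencils (see, for example, Helton, McCullough and Vinnikov, 2006). Our pencils must be homogeneous and invertible at every real $b\ne0$.

Choose real symmetric anticommuting matrices $\Gamma_0,\dots,\Gamma_J$ with $\Gamma_j^2=I$, such as Kronecker products of the real Pauli matrices. Then $\Gamma(b)=\sum_jb_j\Gamma_j$ satisfies $\Gamma(b)^2=\|b\|^2I$.

Call a matrix function $F$ of the same size as $\Gamma$ *realizable* if $F=U(b)V(b)^{-1}R$, where $U$ and $V$ are linear in $b$, $V$ is square and invertible for $b\ne0$, and $R$ is constant. Both $I=\Gamma\Gamma^{-1}$ and $b_j\Gamma^{-1}$ are realizable. Linear combinations are realizable with a block-diagonal $V$. Products are realizable because
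$$F_2F_1=\begin{pmatrix}0&U_2\end{pmatrix}\begin{pmatrix}V_1&0\\-R_2U_1&V_2\end{pmatrix}^{-1}\begin{pmatrix}R_1\\0\end{pmatrix}.$$
If $F$ is invertible for all $b\ne0$, then
$$F^{-1}=\begin{pmatrix}0&\Gamma\end{pmatrix}\begin{pmatrix}V&-R\Gamma\\U&0\end{pmatrix}^{-1}\begin{pmatrix}0\\I\end{pmatrix},$$
and this pencil is invertible because its Schur complement is $F\Gamma$.

It follows successively that $(b_ib_j/\|b\|^2)I$, $(p_j/\|b\|^{\deg p_0})I$ and $(p_j/p_0)I$ are realizable. Taking the upper-left entries and stacking them gives $\mathcal T=U(b)V(b)^{-1}r$ for a constant vector $r$. Define
$$\bar Mb(\theta)=\begin{pmatrix}r\\\theta\end{pmatrix},\qquad C(b)=\begin{pmatrix}V\\U\end{pmatrix}\begin{pmatrix}V\\U\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\|b\|^2I_J\end{pmatrix}.$$
The matrix $C(b)$ has the form $\sum_{l=1}^\ell(Y_lb)(Y_lb)^\top$ for constant matrices $Y_l$. The $2\ell$ units $\bar M\pm\sqrt\ell\,Y_l$ have mean $\bar M$ and centered covariance $C(b)$.

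Since $C(b)$ is positive definite on the unit sphere, $\kappa<\infty$. By (8), the calibration map is $UV^\top(VV^\top)^{-1}r=UV^{-1}r$, as required. ∎

### A.6 Proof of Theorem 4.1

*The model.* Take the forms of Lemma A.3. Let $t=t_0(n+2)$ for a large absolute integer $t_0$, and put
$$J=n,\qquad K=n+t^{12},\qquad N=Kt^{24}.$$
Each observation has a uniformly distributed group label $j\in\{1,\dots,K\}$ and independent uniform signs $\xi=(\xi_0,\dots,\xi_n)^\top$. Let $z$ indicate the group. Define $(y,x)$ through the residual
$$e(\theta)=y-x^\top\theta=\begin{cases}t^{-7}(1-\theta_j)+10^{-3}\xi_0+\sum_la_{jl}\xi_l\theta_l,&j\le n,\\[2pt]t\xi_0+\sum_l\xi_l\theta_l,&j>n.\end{cases}$$
The conditional mean of the residual vanishes exactly at $\theta_0=(1,\dots,1)^\top$. All $O(\cdot)$ constants below are absolute.

*A high-probability event.* With sums taken over the observations in group $j$, define
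$$V_j=t^{-24}\sum_i\begin{pmatrix}1\\\xi_i\end{pmatrix}\begin{pmatrix}1\\\xi_i\end{pmatrix}^{\!\top},\qquad\zeta_j=t^{-12}\sum_i\xi_i.$$
Let $\nu_j$ be the upper-left entry of $V_j$, let $\bar\nu$ be its average over $j>n$, and put $U=t^{-12}\sum_{j>n}\zeta_j\zeta_j^\top$.

We have $\mathbb EV_j=I$, each entry of $V_j$ has variance at most $t^{-24}$, and $\mathbb E\|\zeta_j\|^2=n+1$. Given the labels, the matrices $\zeta_j\zeta_j^\top$ are independent, with mean $\nu_jI$ and entrywise variance at most $2\nu_j^2$. Thus $\mathbb E\|U-\bar\nu I\|^2\le4(n+1)^2t^{-12}$.

By Markov's inequality, with probability at least $1-7/t_0^2\ge0.99$,
$$\max_j\|V_j-I\|\le t^{-5},\qquad\|U-I\|\le2t^{-5},\qquad\sum_{j\le n}\|\zeta_j\|^2\le t^2.\tag{15}$$
We work on this event.

*The calibration map.* First let $\widehat C$ be uncentered. It is diagonal, and the criterion in (1) is
$$\sum_{j=1}^K\frac{\{t^{-12}\sum_ie_i(\theta)\}^2}{\hat c_j(\vartheta)},\qquad\hat c_j(\vartheta)=t^{-24}\sum_ie_i(\vartheta)^2.$$
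By (15), uniformly in $\vartheta\in\mathbb R^n$,
$$\hat c_j(\vartheta)=\{1+O(t^{-5})\}\times\begin{cases}t^{-14}(1-\vartheta_j)^2+10^{-6}+c_j(\vartheta),&j\le n,\\t^2+\|\vartheta\|^2,&j>n.\end{cases}\tag{16}$$
For $j\le n$, define $u_j$ by $t^{-12}\sum_ie_i(\theta)=t^5(1-u_j)$. Then (15) gives $u=\theta+\Delta_1b(\theta)$ with $\|\Delta_1\|=O(t^{-4})$, so $\theta\mapsto u$ is an invertible affine map.

By (15) and (16), the groups $j>n$ together contribute
$$\frac{t^{12}}{t^2+\|\vartheta\|^2}\left\{t^2+\|\theta\|^2+b(\theta)^\top\Delta_2b(\theta)\right\},\qquad\|\Delta_2\|=O(t^{-3}).$$
Divide the criterion by the factor in front, drop the constant $t^2$, and change variables to $u$. The result is
$$\sum_{j\le n}\alpha_j(1-u_j)^2+\|u\|^2+b(u)^\top\Delta_3b(u),\qquad\alpha_j=\frac{1+\|\vartheta\|^2/t^2}{\hat c_j(\vartheta)},$$
where $\Delta_3$ is symmetric and $\|\Delta_3\|=O(t^{-3})$ uniformly in $\vartheta$.

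The first-order conditions are $(1+\alpha_j)u_j=\alpha_j-\{\Delta_3b(u)\}_j$. They imply first that $\|u\|=O(\sqrt n)$, and then that
$$\mathcal T_j(\vartheta)=\frac1{1+1/\alpha_j}+O(t^{-2})\qquad\text{for all }\vartheta\in\mathbb R^n.\tag{17}$$

*Part (a).* The map $\mathcal T$ is continuous and, by (17), bounded. Brouwer's theorem gives a fixed point. If $\|\mathcal T(\vartheta)-\vartheta\|_\infty\le10^{-6}$, then (17) gives $\|\vartheta\|_\infty\le2$. By (16), $1/\alpha_j=c_j(\vartheta)+10^{-6}+O(1/t)$. Therefore
$$\left|\vartheta_j-\frac1{1+c_j(\vartheta)}\right|\le2\cdot10^{-6}+O(1/t)\le10^{-5}$$
when $t_0$ is large, and Lemma A.3 applies.

For the centered covariance, let $W$ be the uncentered weight at $\vartheta$. By (15), the residuals are not constant within any group, so the Cauchy–Schwarz inequality gives $\|\bar m(\vartheta)\|_W^2<1$. The centered covariance is thus positive definite. The Sherman–Morrison formula shows that its map $\mathcal T^{\mathrm c}$ satisfies
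$$\mathcal T^{\mathrm c}(\vartheta)-\vartheta=\frac{\mathcal T(\vartheta)-\vartheta}{1-\min_\theta\|\bar m(\theta)\|_W^2}.$$
The two maps therefore have the same fixed points, as noted by Hansen and Lee (2021). The denominator lies in $(0,1]$, so an approximate fixed point of $\mathcal T^{\mathrm c}$ is one of $\mathcal T$ with the same tolerance.

*Part (b).* The IV estimator based on the first $n$ instruments solves $u=\theta_0$. It is therefore within $O(t^{-4}\sqrt n)$ of $\theta_0$, which is below $10^{-6}$ when $t_0$ is large. ∎
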